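# Entrywise Approximation of Homogeneous Mixtures: Rank, Degree, and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaini, Poupart and Yu showed that the coefficient tensor of any homogeneous mixture is within $\epsilon$, in the $\ell_\infty$ norm, of a shallow model with $O(1/\epsilon^2)$ components. We determine how far this exponent can be lowered. Fix the order $d\ge2$, allow arbitrary dimensions, let $\epsilon$ be small, and put $\alpha_m=\frac{2m-2}{2m-1}$. On the unit ball of the tensor trace norm, the worst-case approximate rank is $\Theta(\epsilon^{-\alpha_d})$. For density tensors and nonnegative approximants on a fixed latent tree of maximum degree $\Delta$, the worst-case number of states per hidden node is $\epsilon^{-\alpha_\Delta}$, up to a factor $O(\sqrt{\log(1/\epsilon)})$. Thus shallow mixtures have exponent $\alpha_d$. For $d\geq3$, hidden Markov models have exponent $4/5$, and no sum-product network achieves a smaller exponent in its number of product nodes. As in the original definition, these approximants need not sum to one. If they must, the answer is $\Theta(1/\epsilon)$ on every tree.

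## 1 Introduction

Latent class models, hidden Markov models (HMM), latent tree models (LTM) and sum-product networks (SPN) all describe a mixture of product densities through a tensor of coefficients. Representing a deep model exactly by a shallow one can require exponentially many components [6, 14, 19]. Approximate representation is much cheaper. Jaini, Poupart and Yu [14, Theorem 5.1] proved that a tensor of trace norm at most one can be approximated entrywise within $\epsilon$ at rank $O(1/\epsilon^2)$, whatever its dimensions, and that the same holds with nonnegative factors for density tensors.

They also describe the dependence on $\epsilon$ as tight up to a logarithm. Their example, however, is an identity matrix of side at least $1/\epsilon^2$, whose trace norm is unbounded. For density tensors, discarding the entries below $\epsilon$ already gives rank at most $1/\epsilon$. In the other direction, rescaling the identity [1] gives the lower bound $\Omega(\epsilon^{-2/3})$, and counting sign patterns gives $\Omega(\epsilon^{-(d-1)/d})$. To our knowledge, neither the correct exponent nor its dependence on the architecture has been determined.

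We show that for every fixed order $d\ge3$ the exponent lies strictly between these elementary bounds. It is given by

$$\alpha_m:=\frac{2m-2}{2m-1},\qquad \alpha_2=\tfrac23,\quad \alpha_3=\tfrac45,\quad \alpha_4=\tfrac67,\ \ldots$$

Our first result settles the signed problem up to constants: the worst-case approximate rank on the unit trace-norm ball is $\Theta(\epsilon^{-\alpha_d})$.

Our second and main result treats nonnegative approximation of density tensors, with approximants that may be unnormalized as in [14]. On every fixed latent tree the exponent is $\alpha_\Delta$, where $\Delta$ is the largest degree. The upper and lower bounds differ by a factor $O(\sqrt{\log(1/\epsilon)})$. Architecture therefore affects the exponent itself. A shallow mixture has exponent $\alpha_d$, while for $d\ge3$ an HMM has exponent $4/5$, which is optimal among all SPNs when product nodes are counted.

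Third, we allow the order to grow. For every $\eta>0$ we give one fixed HMM whose output sequences, at a suitable length, require $\epsilon^{-1+\eta}$ shallow components. The approximate rank of a matricization can never certify more than $O(\epsilon^{-2/3})$.

We set up the problem in §2, treat signed approximation in §3, and compare architectures in §4. In §5 we show that requiring normalization changes the answer to $\Theta(1/\epsilon)$. Appendix A lists the standard tools we use, Appendix B contains all proofs, and Appendix C discusses earlier work and the origins of our techniques.

## 2 Entrywise Approximation of Mixture Models

A homogeneous mixture has the form $\sum_x\mathcal W(x)\prod_{i=1}^d f^i_{x_i}$, where the $f^i_j$ are fixed univariate densities and $x$ ranges over the *cells* of $[k_1]\times\cdots\times[k_d]$. Its coefficients form a *density tensor* $\mathcal W$: they are nonnegative and sum to one.

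We write $\|\cdot\|_p$ for entrywise norms. The spectral norm $\|\mathcal A\|_\sigma$ is the maximum of $\langle\mathcal A,\mathcal R\rangle$ over rank-one $\mathcal R$ with $\|\mathcal R\|_2=1$, and the trace norm $\|\cdot\|_{\rm tr}$ is its dual. For a set $J$ of modes, a *$J$-slice* is the set of cells obtained by fixing every index outside $J$. A *fiber* is a slice with $|J|=1$. The *mass* of a set of cells is the sum of the entries in it.

**Shallow models.** The rank of $\mathcal Z$ is the least number of rank-one tensors summing to $\mathcal Z$. If their factors must be nonnegative we obtain $\operatorname{rank}_+(\mathcal Z)$, the number of product nodes of a smallest shallow SPN [14, Theorem 4.1].

**Latent trees.** Let $\mathsf T$ be a tree with leaves $1,\ldots,d$ and at least one internal, or *hidden*, node. Let $\Delta\ge2$ be its maximum degree. We define $\operatorname{rank}_{\mathsf T}(\mathcal Z)$ as the least $r$ for which

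$$\mathcal Z(x)=\sum_{z}\ \prod_{uv\in E(\mathsf T)}\psi_{uv}(z_u,z_v),\qquad \psi_{uv}\ge0, \tag{1}$$

where $z_i=x_i$ at each leaf and the sum runs over $z_v\in[r]$ at the hidden nodes. When $\mathcal Z$ sums to one, (1) is an LTM with $r$ states per hidden variable.

For a star, $\Delta=d$ and $\operatorname{rank}_{\mathsf T}=\operatorname{rank}_+$. A path of hidden nodes with one leaf attached to each gives an HMM with position-dependent parameters, and $\Delta=3$ when $d\ge3$. The balanced binary trees of tensorial mixture models with $d\geq4$ also have $\Delta=3$.

**Approximate rank.** Following [14, Eq. (4)], we put

$$\epsilon\text{-rank}(\mathcal W)=\min\{\operatorname{rank}(\mathcal Z):\|\mathcal Z-\mathcal W\|_\infty\le\epsilon\},$$

and define $\epsilon\text{-rank}_+$ and $\epsilon\text{-rank}_{\mathsf T}$ in the same way, with $\mathcal Z\geq0$. Suprema over $\mathcal W$ include all dimensions $k_1,\dots,k_d$. Unless stated otherwise, constants and the meaning of "small $\epsilon$" depend only on $d$ and $\mathsf T$. Logarithms are natural.

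## 3 Approximate Rank under the Trace Norm

We begin with the setting of [14, Theorem 5.1].

**Theorem 3.1.** *For fixed $d\ge2$ and small $\epsilon$,*

$$\sup_{\|\mathcal W\|_{\rm tr}\le1}\epsilon\text{-rank}(\mathcal W)=\Theta\big(\epsilon^{-\alpha_d}\big).$$

The conditional gradient argument of [14] controls the $\ell_2$ error and then uses $\|\cdot\|_\infty\le\|\cdot\|_2$. This last step is wasteful. The residual can itself be approximated, at comparable rank and with a much smaller entrywise error.

**Proposition 3.2.** *Fix $d\ge2$. For every tensor $\mathcal R$ of order $d$ and every integer $n\ge1$, some $\mathcal Z$ of rank $O(n^{d-1})$ satisfies $\|\mathcal R-\mathcal Z\|_\infty=O(n^{-d/2})\|\mathcal R\|_2$.*

The lower bound in Theorem 3.1 comes from dense sign tensors. Their $\ell_1$ norm is large, so they do not give the same bound for mixtures. For those we need a different example.

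## 4 Depth Separation in Approximate Representation

The next result applies to every latent tree, and its exponent depends only on the maximum degree.

**Theorem 4.1.** *Fix a tree $\mathsf T$ with maximum degree $\Delta\ge2$. There are $c,C>0$ such that, for small $\epsilon$,*

$$c\,\epsilon^{-\alpha_\Delta}\ \le\ \sup_{\mathcal W\text{ density}}\epsilon\text{-rank}_{\mathsf T}(\mathcal W)\ \le\ C\,\epsilon^{-\alpha_\Delta}\Big(\log\frac1\epsilon\Big)^{\frac{\Delta-2}{2\Delta-1}}.$$

For matrices the bounds match and give $\Theta(\epsilon^{-2/3})$. For every $d\ge4$ they separate shallow from deep models. Some density tensors require $\Omega(\epsilon^{-\alpha_d})$ shallow components, with $\alpha_d\ge6/7$, while an unnormalized HMM with $O(\epsilon^{-4/5}\log^{1/5}(1/\epsilon))$ states approximates any density tensor. The comparison concerns states, or product nodes, and not the number of edge weights.

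One may ask whether networks more general than latent trees do better. We allow an SPN to be any directed acyclic graph with nonnegative weights whose leaves are nonnegative functions of one index. It must be complete (the children of a sum have the same scope) and decomposable (the children of a product have disjoint scopes).

**Corollary 4.2.** *Fix $d\ge3$ and let $\epsilon$ be small. In the worst case over density tensors of order $d$, the least number of product nodes in an SPN with entrywise error at most $\epsilon$ is $\Omega(\epsilon^{-4/5})$ and $O(\epsilon^{-4/5}\log^{1/5}(1/\epsilon))$.*

Both lower bounds rest on the following examples. Each is uniform on a set with at most one cell in every fiber. Here $\mathcal W^{\otimes t}$ has order $mt$.

**Proposition 4.3.** *For each $m\ge2$ there is $c_m>0$ with the following property. For every $n\ge2$, there is a density tensor $\mathcal W$ on $[n]^m$ such that, for all $t\ge1$,*

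$$\epsilon\le\tfrac12\,n^{-(m-1/2)t}\quad\Longrightarrow\quad \epsilon\text{-rank}_+(\mathcal W^{\otimes t})\ge\tfrac1{16}\,(c_m n^{m-1})^t .$$

The case $t=1$ gives the lower bound in Theorem 4.1. Taking $t$ large gives hard targets that are themselves small deep models.

**Corollary 4.4.** *For every $\eta\in(0,1)$ there is a time-homogeneous HMM, with finitely many states and output symbols, that has the following property. For every sufficiently small $\epsilon$ there is a length $d=O_\eta(\log(1/\epsilon))$ at which its output distribution $\mathcal P$ satisfies $\epsilon\text{-rank}_+(\mathcal P)\ge\epsilon^{-1+\eta}$.*

Since $1/\epsilon$ components always suffice, the exponent $1$ is optimal when the order is unrestricted. By Theorem 4.1 with $\Delta=2$, every matricization of $\mathcal P$ has $\epsilon\text{-rank}_+=O(\epsilon^{-2/3})$, with an absolute constant. For $\eta<1/3$, Corollary 4.4 therefore cannot be obtained from the approximate rank of a matricization.

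## 5 Normalized Approximation

The approximants in Theorem 4.1 add a small amount to many cells, so their total mass can be large. Any rate better than $1/\epsilon$ requires this freedom from normalization.

**Proposition 5.1.** *Fix $\mathsf T$ and let $\epsilon$ be small. If the approximant is required to be a density tensor, then the worst-case $\epsilon\text{-rank}_{\mathsf T}$ of a density tensor is $\Theta(1/\epsilon)$.*

Thus the bound $O(1/\epsilon^2)$ is not tight under either convention. All of our statements concern the entrywise error of the coefficient tensor. We make no claim about the KL guarantee in [14].

## 6 Conclusion

For fixed order $d$, the exponent $2$ in the entrywise approximation theorem of [14] can be lowered to $\frac{2d-2}{2d-1}$ and no further. For unnormalized nonnegative models on a latent tree, the same formula holds with $d$ replaced by the maximum degree. Two questions remain open. One is whether the logarithm in Theorem 4.1 is necessary for $\Delta\ge3$. The other is the exponent for *signed* approximation of *density* tensors when $d\ge3$, for which Theorem 3.1 gives only an upper bound.

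## A Background

**Sign patterns [20].** If $M\ge p$, then $M$ real polynomials of degree at most $D$ in $p$ variables realize at most $(4eDM/p)^p$ sign patterns in $\{\pm1\}^M$.

**Symmetrization and contraction [17, Chapters 4 and 6].** Let $g,g_1,\dots,g_r$ be i.i.d. bounded random vectors, let $\sigma_k$ be independent uniform signs, and let $U$ be compact. Then

$$\mathbb E\sup_{u\in U}\Big(\mathbb E|\langle g,u\rangle|-\frac1r\sum_k|\langle g_k,u\rangle|\Big)\le\frac2r\,\mathbb E\sup_{u\in U}\Big\langle\sum_k\sigma_kg_k,u\Big\rangle. \tag{2}$$

**A nonnegative rank inequality [10].** If $\mathcal Z$ is a sum of $r$ nonnegative rank-one tensors $\mathcal Z_\gamma$, then $\sum_\gamma\|\mathcal Z_\gamma\|_2^2\le\|\mathcal Z\|_2^2$. Hence, for every $\mathcal A$,

$$\langle\mathcal A,\mathcal Z\rangle\le\|\mathcal A\|_\sigma\sum_\gamma\|\mathcal Z_\gamma\|_2\le\sqrt r\,\|\mathcal A\|_\sigma\|\mathcal Z\|_2. \tag{3}$$

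**Branches.** The *branches* at a hidden node $v$ are the components of $\mathsf T-v$. A *configuration* of a branch is a choice of indices for its leaves. Grouping indices by branches makes $\mathcal Z$ a tensor of order $\deg v$. Conditioning on $z_v$ in (1) shows that this grouped tensor has nonnegative rank at most $\operatorname{rank}_{\mathsf T}(\mathcal Z)$.

Finally, $\operatorname{rank}_{\mathsf T}$ is subadditive: take disjoint unions of the state sets, with zero potentials between the two copies.

## B Proofs

### B.1 Signed approximation

We first show that the Kashin–Garnaev–Gluskin width is attained by a subspace spanned by rank-one tensors.

**Lemma B.1.** *Consider a space of tensors of order $q\ge1$ with $M$ cells, and let $1\le r\le M$. There are $r$ rank-one tensors whose span $E$ satisfies, for every $y$,*

$$\min_{z\in E}\|y-z\|_\infty\le C_q\sqrt{\frac{\log(eM/r)}r}\,\|y\|_2 .$$

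*Proof.* Let $g,g_1,\dots,g_r$ be independent tensor products of $q$ independent uniform sign vectors. For $\|u\|_2=1$ we have $\mathbb E\langle g,u\rangle^2=1$ and $\mathbb E\langle g,u\rangle^4\le3^q$. The second bound follows by induction on $q$ from

$$\mathbb E\Big(\sum_j\sigma_jY_j\Big)^4\le3\,\mathbb E\Big(\sum_jY_j^2\Big)^2\le3\Big(\sum_j\|Y_j\|_{L_4}^2\Big)^2,$$

where the signs are independent of the $Y_j$. Hölder's inequality gives $\mathbb E|\langle g,u\rangle|\ge\kappa:=3^{-q/2}$.

Define

$$t=2\sqrt{\log\big(16\kappa^{-1}\sqrt{M/r}\big)},\qquad s=\frac{\kappa\sqrt r}{8t},\qquad U=\{u:\|u\|_2=1,\ \|u\|_1\le s\}.$$

We claim that for some choice of the $g_k$, no element of $U$ is orthogonal to all of them. We may assume that $U$ is nonempty.

Each entry of $G=r^{-1/2}\sum_k\sigma_kg_k$ is a normalized sum of independent signs, so

$$\mathbb E(|G(x)|-t)_+^2\le\int_0^\infty4v\,e^{-(t+v)^2/2}\,dv\le4e^{-t^2/2}.$$

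For $u\in U$ we have $\langle G,u\rangle\le ts+\|(|G|-t)_+\|_2$. Therefore

$$\mathbb E\sup_{u\in U}\langle G,u\rangle\le ts+2\sqrt M e^{-t^2/4}=\kappa\sqrt r/4 .$$

By (2), some choice satisfies $r^{-1}\sum_k|\langle g_k,u\rangle|\ge\kappa/2$ on all of $U$. This proves the claim.

Every $u\perp E=\operatorname{span}\{g_k\}$ now satisfies $\|u\|_2\le\|u\|_1/s$. By duality,

$$\min_{z\in E}\|y-z\|_\infty=\max\{\langle y,u\rangle:u\perp E,\ \|u\|_1\le1\}\le\|y\|_2/s.\qquad\square$$

*Proof of Proposition 3.2.* Assume $\|\mathcal R\|_2=1$, and pad with zeros when needed. In each mode $i$, reorder the indices so that the $\ell_2$ norms of the slices $\{x_i=l\}$ are nonincreasing in $l$. The $l$-th such slice then has norm at most $l^{-1/2}$.

The restriction of $\mathcal R$ to $[n]^d$ is a sum of $n^{d-1}$ fibers, and we keep it exactly. The other cells are partitioned into the boxes

$$\Omega_{a,i}=\{x:\ 2^{a-1}n<x_i\le2^an,\quad x_j\le2^{a-1}n\ (j<i),\quad x_j\le2^an\ (j>i)\},$$

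where $a\ge1$ and $i\in[d]$. Fixing $x_i$ in this box gives a tensor of order $d-1$, with sides at most $2^an$ and norm at most $(2^{a-1}n)^{-1/2}$. Put $r_a=\lfloor2^{-a/2}n^{d-1}\rfloor$.

If $r_a\ge1$, apply Lemma B.1 with $M=(2^an)^{d-1}$, using the same $r_a$ rank-one tensors for every value of $x_i$. Their coefficients, as functions of $x_i$, supply the last factor. After restriction to the box we obtain an approximant of rank at most $r_a$. Since $\log(eM/r_a)=O(a)$, its error is

$$O\big((2^an)^{-1/2}\cdot\sqrt a\,2^{a/4}n^{-(d-1)/2}\big)=O(n^{-d/2}).$$

If $r_a=0$, then $2^{a/2}>n^{d-1}$. All entries in the box are at most $\sqrt2\,n^{-(d-1/2)}\le\sqrt2\,n^{-d/2}$ in absolute value, and we approximate them by zero.

The boxes are disjoint, so the errors do not accumulate. The total rank is at most $n^{d-1}+d\sum_ar_a=O(n^{d-1})$. $\square$

*Proof of Theorem 3.1.* A tensor with $\|\mathcal W\|_{\rm tr}\le1$ is the mean of a random tensor of rank at most one and $\ell_2$ norm at most one. Averaging $n^{d-1}$ independent copies (Maurey's argument) gives some $\mathcal Z_0$ of rank at most $n^{d-1}$ with $\|\mathcal W-\mathcal Z_0\|_2\le n^{-(d-1)/2}$. Apply Proposition 3.2 to the residual. The resulting approximant has rank $O(n^{d-1})$ and error $O(n^{-(d-1/2)})$. Since $\alpha_d=(d-1)/(d-\frac12)$, the upper bound follows.

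For the lower bound, the $n^d$ entries of a tensor on $[n]^d$ of rank at most $r$ are polynomials of degree $d$ in $rdn$ variables. By Warren's bound, if $r\le cn^{d-1}$ for a small $c=c(d)$, such tensors realize fewer than $2^{n^d}$ sign patterns. Let $\mathcal S$ be a missing pattern and put $\mathcal W=n^{-(d-1/2)}\mathcal S$.

Splitting $\mathcal S$ into $n^{d-1}$ fibers of norm $\sqrt n$ shows that $\|\mathcal W\|_{\rm tr}\le1$. If $\epsilon<n^{-(d-1/2)}$, every $\epsilon$-approximant has sign pattern $\mathcal S$, so its rank exceeds $cn^{d-1}$. Take the largest such $n$. $\square$

### B.2 The nonnegative lower bound

To apply (3), we need a sparse test tensor with many nonzero entries and bounded spectral norm. Constants in this subsection depend only on $m$.

**Lemma B.2.** *For $m,n\ge2$ there is a tensor $\mathcal A$ on $[n]^m$ with entries in $\{-1,0,1\}$, at most one nonzero entry in each fiber, at least $\frac12e^{-m}n^{m-1}$ nonzero entries, and $\|\mathcal A\|_\sigma\le C_m$.*

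*Proof.* Put each cell in $S_0$ independently with probability $1/n$. Let $S$ consist of the cells of $S_0$ that share no fiber with another cell of $S_0$. Let $\mathcal A$ have independent uniform signs on $S$ and zeros elsewhere. We have $|S|\le n^{m-1}$ and

$$\mathbb E|S|=n^{m-1}(1-1/n)^{m(n-1)}\ge e^{-m}n^{m-1}.$$

Hence $|S|\ge\frac12e^{-m}n^{m-1}$ with probability at least $\frac12e^{-m}$.

**Discretization.** A unit vector is a convex combination of the vertices of a cube of the lattice $n^{-1/2}\mathbb Z^n$ containing it, and these vertices have norm at most $2$. It therefore suffices to bound $\langle\mathcal A,\mathcal R\rangle$ for $\mathcal R=a^1\otimes\cdots\otimes a^m$, where the $a^i$ are lattice vectors of norm at most $2$.

List the $K=mn$ coordinates of these vectors in order of decreasing absolute value, $s_1\ge\dots\ge s_K$. All ties are broken by a fixed rule. Note that $\sum_ls_l^2\le4m$ and $\|\mathcal R\|_2\le2^m$.

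For each $u\in\{1,2,4,\dots\}$ with $u\le K$, let $Q_u$ be the set of cells $x$ for which the last of $a^1_{x_1},\dots,a^m_{x_m}$ in this list has its place in $[u,2u)$. These sets partition $[n]^m$. Let $H_u$ consist of the $\lfloor u^{3/2}K^{1/2}\rfloor$ cells of $Q_u$ with largest $|\mathcal R|$, or of all of $Q_u$ if it is smaller. Set

$$\lambda_u=\log(eK/u),\qquad\theta_u=2^{-m}u^{3/4}K^{1/4}.$$

Then $\theta_u|\mathcal R(x)|\le1$ on $Q_u\setminus H_u$.

The triple $(Q_u,H_u,\mathcal R|_{Q_u})$ is determined by the positions and values of the first $u'=\min(2u-1,K)$ listed coordinates. Multiplied by $\sqrt n$, these values form an integer vector of squared norm at most $4K$, and hence of $\ell_1$ norm at most $4K$. The number of triples is thus at most

$$\binom K{u'}2^{u'}\binom{4K+u'}{u'}\le\big(10(eK/u)^2\big)^{2u}\le e^{9u\lambda_u}.$$

**Two tail bounds.** Fix a triple and put $Y_u=\sum_{x\in Q_u\setminus H_u}\mathcal A(x)\mathcal R(x)$. Average over the signs, then use $S\subseteq S_0$ and $\cosh y\le1+y^2$ for $|y|\le1$. This gives

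$$\mathbb Ee^{\theta_uY_u}\le\prod_{x\in Q_u\setminus H_u}\Big(1+\frac{\theta_u^2\mathcal R(x)^2}n\Big)\le\exp\Big(\frac{u^{3/2}K^{1/2}}n\Big)\le e^{mu}.$$

Also,

$$\mathbb Ee^{\lambda_u|S_0\cap H_u|/2}\le\exp\big(|H_u|e^{\lambda_u/2}/n\big)\le e^{2mu}.$$

By Markov's inequality, for any $t>0$ each of the bounds

$$Y_u\le tu\lambda_u/\theta_u=t2^m\lambda_u(u/K)^{1/4},\qquad|S_0\cap H_u|\le2tu \tag{4}$$

fails with probability at most $e^{2mu-tu\lambda_u}$. Choose $t=t(m)$ large enough that $\sum_u2e^{-(t-2m-9)u}<\frac12e^{-m}$. A union bound gives an outcome in which $S$ has the required size and (4) holds for all $u$ and all triples.

**Summation.** Since $u$ is dyadic, (4) gives $\sum_uY_u=O(1)$. For $x\in Q_u$ we have $|\mathcal R(x)|\le s_ub(x)$, where $b(x)$ is the absolute product of the $m-1$ factors other than the last listed one. Because $S$ meets each fiber at most once,

$$\sum_{x\in S}b(x)^2\le\sum_{i=1}^m\sum_{x\in S}\prod_{j\ne i}(a^j_{x_j})^2\le m4^{m-1}.$$

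Monotonicity gives $\sum_uus_u^2\le2\sum_ls_l^2\le8m$. By Cauchy–Schwarz and (4),

$$\sum_u\sum_{x\in S\cap H_u}|\mathcal R(x)|\le\Big(\sum_u2tus_u^2\Big)^{1/2}\big(m4^{m-1}\big)^{1/2}=O(1).$$

Hence $\langle\mathcal A,\mathcal R\rangle=O(1)$. $\square$

*Proof of Proposition 4.3.* Take $\mathcal A$ from Lemma B.2. Replacing it by $-\mathcal A$ if necessary, we may assume that the number $s$ of entries equal to $+1$ satisfies $\frac14e^{-m}n^{m-1}\le s\le n^{m-1}$. Let $\mathcal W$ be uniform on those cells. Then

$$\langle\mathcal A,\mathcal W\rangle=1,\qquad\|\mathcal A\|_1\le n^{m-1},\qquad\|\mathcal W\|_2=s^{-1/2}.$$

Suppose $\mathcal Z\ge0$ and $\|\mathcal Z-\mathcal W^{\otimes t}\|_\infty\le\epsilon\le\frac12n^{-(m-1/2)t}$. Then

$$\langle\mathcal A^{\otimes t},\mathcal Z\rangle\ge1-\epsilon n^{(m-1)t}\ge\tfrac12,\qquad\|\mathcal Z\|_2\le s^{-t/2}+\epsilon n^{mt/2}\le2s^{-t/2}.$$

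The inner product of $\mathcal A^{\otimes t}$ with a rank-one tensor of order $mt$ factors over the $t$ blocks, so $\|\mathcal A^{\otimes t}\|_\sigma\le C_m^t$. Inequality (3) now yields $\operatorname{rank}_+(\mathcal Z)\ge\frac1{16}(s/C_m^2)^t$. $\square$

*Proof of the lower bound in Theorem 4.1.* Choose a node of degree $\Delta$ and one leaf in each of its branches. On these leaves place the tensor of Proposition 4.3, with $m=\Delta$, $t=1$ and $n=\lfloor(2\epsilon)^{-1/(\Delta-1/2)}\rfloor$. Give all other leaves dimension one. Grouping by branches shows that every approximant has $\operatorname{rank}_{\mathsf T}=\Omega(n^{\Delta-1})=\Omega(\epsilon^{-\alpha_\Delta})$. $\square$

### B.3 The nonnegative upper bound

We will approximate by sums of products over the branches at one node. We first record how many hidden states the factors require.

Consider a branch at $v$ whose node $w$ adjacent to $v$ is hidden. Choose at most $s$ states for each hidden node of the branch, and nonnegative potentials on its internal edges. Fixing the state of $w$ to $a$ and summing out the other hidden nodes gives a function $\varphi_a$ of the configuration. A family of functions has *cost at most $s$* if, for one such choice, all its members are nonnegative combinations of the $\varphi_a$. Cost is subadditive under unions of families, by taking disjoint unions of states. On a branch that is a single leaf, every family of nonnegative functions is given cost zero.

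An *additive hash* on a branch is a map $h(u)=\sum_ig_i(u_i)\in\mathbb Z_B$, where $i$ runs over its leaves. The *buckets* of $h$ are its level sets.

**Lemma B.3.**

1. *The nonnegative functions supported on a given set of $s$ configurations have cost at most $s$.*
2. *The bucket indicators of an additive hash into $\mathbb Z_B$ have cost at most $B^{\Delta-1}$.*
3. *Suppose $\mathcal Z=\sum_{\gamma=1}^r\bigotimes_bf_{\gamma,b}$, where $b$ runs over the branches at $v$, and each family $\{f_{\gamma,b}\}_\gamma$ has cost at most $r$. Then $\operatorname{rank}_{\mathsf T}(\mathcal Z)\le r$.*

*Proof.* For part 1, use the configurations as states. Adjacent hidden nodes are required to agree, and each leaf is required to match the configuration.

For part 2, root the branch at $w$. The state of a hidden node is a tuple in $\mathbb Z_B$ with one entry for each of its at most $\Delta-1$ children. The edge potentials require this entry to equal $g_i(u_i)$ if the child is leaf $i$, and the sum of the child's tuple otherwise. Each configuration has exactly one consistent assignment, and the entries of the tuple at $w$ sum to $h(u)$.

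For part 3, give $v$ the states $\gamma\in[r]$. On the edge into branch $b$, use the coefficients that express $f_{\gamma,b}$ through the $\varphi_a$, or $f_{\gamma,b}$ itself if $b$ is a leaf. $\square$

*Proof of the upper bound in Theorem 4.1.* Put

$$\Lambda=\log(1/\epsilon),\qquad\delta=(\epsilon\Lambda^{\Delta-2})^{1/(2\Delta-1)},\qquad\tau_1=1,\qquad\tau_j=\Lambda^{j-2}\delta^{-2(j-1)}\ \ (j\ge2),$$

and

$$N=\tau_\Delta=\delta/\epsilon=\epsilon^{-\alpha_\Delta}\Lambda^{\frac{\Delta-2}{2\Delta-1}}.$$

For small $\epsilon$ we have $\Lambda\ge1\ge\delta$ and $1/\epsilon\le\delta^{-2\Delta}$.

Set the entries of $\mathcal W$ that are at most $\epsilon$ to zero, and delete the index values that no longer occur. Now $k_i\le1/\epsilon$ for all $i$. Multiply by $N$ to obtain a tensor $\mathcal V$ of mass at most $N$. It suffices to approximate $\mathcal V$ with error $O(\delta)$ and $\operatorname{rank}_{\mathsf T}=O(N)$. Dividing by $N$ and restoring the deleted indices as zeros then gives error $O(\epsilon)$, and we rescale $\epsilon$ by a constant.

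**Step 1: reduction to one node.** Root $\mathsf T$ at a hidden node. For a nonroot hidden node $v$, call a configuration of the leaves below $v$ *heavy* if its marginal mass under $\mathcal V$ exceeds $1$. At most $N$ configurations are heavy at $v$.

Assign each cell to a deepest nonroot hidden node at which it is not heavy, or to the root if there is none. This gives a decomposition $\mathcal V=\sum_v\mathcal V_v$. By subadditivity we may treat one $v$ at a time.

Regard $\mathcal V_v$ as a tensor whose $m=\deg v$ modes are the branches at $v$. The branch containing the parent of $v$, if there is one, is the *upper* branch, and the others are *lower*. Two properties follow from the assignment.

* In a lower branch that is not a leaf, only heavy configurations occur. We restrict that mode to these configurations and extend all functions by zero. By Lemma B.3(1), any family of nonnegative factors in this mode then has cost at most $N$.
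* Every fiber in the direction of the upper branch has mass at most $1$.

**Step 2: removal of heavy slices.** Process the nonempty proper subsets $J\subset[m]$ in order of increasing size. For each $J$, remove from the current tensor the contents of every $J$-slice whose current mass exceeds $\tau_{|J|}$. Call the contents of each such slice a *piece of type $J$*. What remains at the end is a single piece of type $[m]$.

There are at most $N/\tau_{|J|}$ pieces of type $J$, and they lie in disjoint slices. In a piece of type $J$,

$$\text{every $I$-slice with }\emptyset\ne I\subsetneq J\text{ has mass at most }\tau_{|I|}, \tag{5}$$

because $I$ was processed earlier.

Pieces with $|J|=1$ have rank one, and we keep them exactly. By Step 1, none of them runs in the direction of the upper branch.

**Step 3: hashing the other pieces.** Fix $J$ with $j=|J|\ge2$. Choose a lower branch $p\in J$ and put $J'=J\setminus\{p\}$. A *round* $h$ consists of an additive hash $h_b$ into $\mathbb Z_B$ for each $b\in J'$. For a piece $\mathcal P$ of type $J$ and a cell $x$ in its slice, define

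$$\mathcal P^h(x)=\min\Big\{1,\ \sum_y\mathcal P(y)\,\mathbf 1\big[y_p=x_p,\ h_b(y_b)=h_b(x_b)\text{ for all }b\in J'\big]\Big\}.$$

Set $\mathcal P^h=0$ outside the slice.

Within the slice, $\mathcal P^h$ depends only on $x_p$ and on the $j-1$ hash values. It is therefore a sum of $B^{j-1}$ nonnegative rank-one terms. Their factors are bucket indicators in the modes $J'$, point indicators outside $J$, and an unrestricted nonnegative function in mode $p$.

By (5), the entries of $\mathcal P$ are at most $1$. Hence the error $\mathcal P^h(x)-\mathcal P(x)$ lies in $[0,1]$, and it is at most the contribution of the cells $y\ne x$ to the displayed sum.

We will choose $L$ rounds, shared by all pieces of type $J$, so that the average of $\mathcal P^h$ over the rounds has error $O(\delta)$ and

$$LB^{j-1}=O(\tau_j),\qquad LB^{\Delta-1}=O(N). \tag{6}$$

*Case $j\ge3$.* Put $\beta_i=(\tau_i/\delta)^{1/i}$. Then $\beta_1=1/\delta$ and $\beta_i=\Lambda^{1-2/i}\delta^{-2+1/i}$ for $i\ge2$, so the sequence is nondecreasing. Take $B=\lceil\beta_{j-1}\rceil$ and $L=\lceil\Lambda/\delta\rceil$. Both parts of (6) follow from this monotonicity and the identity $\tau_i=\Lambda\tau_{i-1}/\delta^2$ for $i\geq3$.

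In each round, choose all the functions $g_i$ independently and uniformly. Distinct configurations of a branch collide with probability $1/B$, independently across branches. The cells that differ from $x$ exactly in the modes $I\subseteq J'$ lie in one $I$-slice. By (5), the expected error of a round at $x$ is thus at most

$$\sum_{\emptyset\ne I\subseteq J'}\tau_{|I|}B^{-|I|}\le2^\Delta\delta .$$

The errors $\xi_1,\dots,\xi_L$ at $x$ are independent and lie in $[0,1]$. Using $e^\xi\le1+2\xi$ on this interval, we obtain

$$\Pr\Big[\sum_\ell\xi_\ell>2^{\Delta+1}\delta L+(d+1)\Lambda\Big]\le e^{-(d+1)\Lambda}=\epsilon^{d+1}.$$

There are at most $\epsilon^{-d}$ cells, and each lies in the slice of at most one piece of type $J$. So some choice of rounds has average error at most $(2^{\Delta+1}+d+1)\delta$ everywhere.

*Case $j=2$.* Take $B=L=q$, a prime in $[1/\delta,2/\delta]$. Then $q^2=O(\tau_2)$ and $q^\Delta=O(\delta^{-(2\Delta-2)})=O(N)$, which gives (6).

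Since $k_i\le q^{2\Delta}$, we can assign distinct polynomials $f_a\in\mathbb F_q[t]$ of degree less than $2\Delta$ to the index values $a$. In round $t\in\mathbb F_q$, use $g_i(a)=t^{2\Delta(i-1)}f_a(t)$. Distinct configurations of a branch give distinct polynomials in $t$ of degree less than $2\Delta d$, so they collide in fewer than $2\Delta d$ rounds. The cells contributing to the error at $x$ lie in one fiber, which has mass at most $1$. The average error is therefore at most $2\Delta d/q\le2\Delta d\delta$.

**Step 4: assembly.** Add the exact pieces and the averaged approximants, absorbing each weight $1/L$ into the factor in mode $p$. Errors of pieces of the same type have disjoint supports, and there are fewer than $2^\Delta$ types. The total error is thus $O(\delta)$.

By (6), each type contributes $(N/\tau_j)\cdot O(\tau_j)=O(N)$ rank-one terms. The factors in each lower branch have cost at most $N$. In the upper branch, the factors are point indicators, at most one per piece, and bucket indicators from the shared rounds. By Lemma B.3(1), Lemma B.3(2) and (6), their total cost is $O(N)$. Lemma B.3(3) now gives $\operatorname{rank}_{\mathsf T}=O(N)$. $\square$

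### B.4 Consequences

*Proof of Corollary 4.2.* A model (1) can be written as an SPN with one product node for each state of each hidden node, by summing from the leaves to the root. Theorem 4.1 on an HMM tree therefore gives the upper bound.

For the lower bound, take $k_i=1$ for $i>3$. We show that an SPN with $r$ product nodes then computes a tensor of nonnegative rank at most $r$.

Expand its output as a sum over induced trees, each obtained by keeping one child of every sum node reached and all children of every product node reached. In an induced tree, the nodes whose scope contains at least two of the indices $1,2,3$ form a path from the root, by decomposability. By completeness, this path ends at a product node $p$, and each child of $p$ contains at most one of these indices.

Group the induced trees according to $p$. The choices below $p$ are independent of the other choices. Each group therefore sums to the value of $p$ times a nonnegative function of the indices outside its scope. The value of $p$ is a product of univariate nonnegative functions, and at most one of the indices $1,2,3$ lies outside its scope. So each group has nonnegative rank at most one.

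Proposition 4.3 with $m=3$ and $t=1$ now gives $r=\Omega(\epsilon^{-4/5})$. $\square$

*Proof of Corollary 4.4.* Choose $m$ with $\alpha_m>1-\eta$, and then $n$ so large that

$$\rho:=\frac{\log(c_mn^{m-1})}{\log n^{m-1/2}}>1-\eta .$$

Let $\mathcal W$ be the tensor of Proposition 4.3. Define an HMM with states $(x,i)$, where $x$ is in the support of $\mathcal W$ and $i\in[m]$. It starts at $(x,1)$ with $x\sim\mathcal W$. In state $(x,i)$ it emits $x_i$ and moves to $(x,i+1)$ if $i<m$, and to $(x',1)$ with a fresh $x'\sim\mathcal W$ if $i=m$.

Its first $mt$ outputs have distribution $\mathcal W^{\otimes t}$. Take $t=\lfloor\log(1/(2\epsilon))/\log n^{m-1/2}\rfloor$. Proposition 4.3 gives $\epsilon\text{-rank}_+(\mathcal W^{\otimes t})=\Omega_\eta(\epsilon^{-\rho})$, which exceeds $\epsilon^{-1+\eta}$ for small $\epsilon$. $\square$

*Proof of Proposition 5.1.* Let $K=\lceil1/\epsilon\rceil$. Round each entry of $\mathcal W$ up or down to a multiple of $1/K$, keeping the sum equal to one. The error is at most $\epsilon$ and at most $K$ entries are nonzero, so $\operatorname{rank}_{\mathsf T}\le K$.

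Conversely, let $n=\lfloor1/(2\epsilon)\rfloor$. Place $I_n/n$ on two leaves in different branches at a hidden node, and give the other leaves dimension one. A normalized approximant $\mathcal Z$ satisfies

$$\langle I_n,\mathcal Z\rangle\ge\tfrac12,\qquad\|\mathcal Z\|_2^2\le\|\mathcal Z\|_\infty\|\mathcal Z\|_1\le\frac3{2n}.$$

By (3), $\operatorname{rank}_{\mathsf T}(\mathcal Z)\ge\operatorname{rank}_+(\mathcal Z)\ge n/6$. $\square$

## C Further Related Work

**Approximate rank.** De las Cuevas, Klingler and Netzer [8] obtain dimension-free bounds for many tensor formats from the approximate Carathéodory theorem. For $\ell_p$ with $2\le p<\infty$, their bounds have order $\epsilon^{-2}$. Budzinskiy [4] bounds entrywise tensor-train rank by $\epsilon^{-2}$ times the logarithm of the tensor's size, for tensors of bounded factorization quasinorm. The closest precedent for Proposition 3.2 that we know is Lemma 3.1 of Bazarkhanov and Temlyakov [3]. It gives multilinear approximation from $L_2$ to $L_p$, $p<\infty$, for trigonometric polynomials, with a bound that depends on their degrees. Our estimate is in $\ell_\infty$ and does not depend on the dimensions.

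**Upper-bound techniques.** Lemma B.1 adapts the width theorem of [13, 15] by the small-ball method, as used in [16]. Step 3 builds on the count-min sketch [7], universal hashing [5] and polynomial codes [9]. A hash whose buckets are product sets collides much more often than an unrestricted one. Steps 1 and 2 compensate for this, and they are the source of the exponent $\alpha_\Delta$ in the upper bound.

**Lower-bound techniques.** The sign-pattern argument in Theorem 3.1 is standard [2, 20]. Inequality (3) and its use for approximate nonnegative rank are due, in the matrix case, to Fawzi and Parrilo [10]. The decomposition in Corollary 4.2 is of the kind used in [19].

Galicer, Muro and Sevilla-Peris [12] show that any partial Steiner system has a signing of norm $O(\log^{3/2}n)$. Lucca and Pesenti [18] obtain bounds without logarithms at densities $n^{-1-\eta}$. Zhou and Zhu [21] show that the centered Bernoulli tensor of density $1/n$ has norm of order $\sqrt{\log n/\log\log n}$. Lemma B.2 uses the light–heavy method of Kahn and Szemerédi [11], as [21] does. Pruning the fibers and adding signs removes the logarithm at density $1/n$, which is why the lower bound in Theorem 4.1 has no logarithmic loss.
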